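# On the Eigenvector Misalignment Needed for Edge Varying Weights on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Prorok and Isufi explain the trade-off between stability and capacity in edge varying graph neural networks through the misalignment $\varepsilon$ between the eigenvectors of the weight matrices and those of the graph. We prove a lower bound on the misalignment that additional capacity requires. We consider symmetric weight matrices on Erdős–Rényi graphs and balanced two-parameter stochastic block models, with expected degree at least of order $\log^{50}n$, edge probabilities bounded away from one, and the adjacency or normalized adjacency matrix as the shift $S$. With high probability, every symmetric matrix that commutes with $S$ and is orthogonal to $I$ and $S$ has a constant fraction of its squared Frobenius norm on non-edges. On $G(n,q)$ the optimal fraction is $1-q+o(1)$. Consequently, shift-invariant edge varying filters are ordinary convolutions on these graphs, and an eigenbasis that admits a third degree of freedom must have $\varepsilon\ge c/\sqrt n$. This is optimal up to a factor $O(\sqrt{\log n})$. Below the threshold, the first-order stability constant of integral Lipschitz eigenvector-sharing filters is $O(\log n)$, where the earlier bound ranges from order $\sqrt n$ to order $n$.

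**Index Terms:** Graph neural networks, edge varying filters, eigenvector misalignment, random graphs, lower bounds.

## I. Introduction

Stability theory bounds the change in the output of a graph neural network when its graph is perturbed. Bounds are available for convolutional filters [2], [3] and node varying filters [4]. Gao, Prorok and Isufi [1] treat the EdgeNet framework [5], whose filter coefficients are matrices supported on the graph. When these matrices share an eigenbasis, they obtain the stability constant $2\sqrt n(1+n\varepsilon)C_L$. Here $C_L$ is an integral Lipschitz constant and $\varepsilon$ is the misalignment with the eigenbasis of the graph. They measure capacity by degrees of freedom (DoFs), and suggest penalizing $\varepsilon$ during training to balance capacity against stability.

This proposal requires well-aligned weight matrices beyond those of a convolution. Their existence is not evident, because a weight matrix must also vanish on every non-edge. For exact alignment, Coutino, Isufi and Leus [6] describe the admissible matrices as a nullspace. The same description appears in [1, Appendix A], where its dimension is left undetermined.

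The closest results on such nullspaces concern recovering a graph from its eigenvectors [7], [8]. In particular, De Castro, Espinasse and Rochet [8] show that a generically weighted Erdős–Rényi graph above the connectivity threshold is determined up to scale by its eigenspaces, among symmetric matrices with zero diagonal. That result does not cover unit weights, free diagonal entries, or approximately equal eigenvectors. Two questions remain:

(i) *How much misalignment is needed to gain even one DoF over a convolution?*

(ii) *How far can the stability bounds be improved when less misalignment is allowed?*

We study these questions for symmetric weight matrices on the random graphs of Assumption 1. These include, as $n\to\infty$, the stochastic block model used in the experiments of [1]. Our contributions are the following.

1. We show that matrices commuting with $S$ and matrices supported on the graph meet only in $\operatorname{span}\{I,S\}$, and otherwise make an angle bounded away from zero. For Erdős–Rényi graphs we find the angle asymptotically (Theorem 1).
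2. We deduce that a third DoF requires $\varepsilon\ge c/\sqrt n$, and construct one with $\varepsilon\le6\sqrt{\log n/n}$ (Theorem 2).
3. We show that below this threshold the first-order stability constant of eigenvector-sharing filters is $O(C_L\log n)$. For the adjacency matrix of $G(n,q)$ with fixed $q$, and with unrestricted filter order, it reaches $C_Ln^{1/2-o(1)}$ within a polylogarithmic factor of the threshold (Theorem 3).

The main difficulty is that the eigenvectors and the support come from the same random matrix, so the sparsity constraints are not independent measurements. We attach a noisy one-bit label to each pair of nodes. Conditionally on the labels, the centered adjacency matrix has the same first two moments as a suitably labeled Gaussian matrix. The universality theorem of Brailovskaya and van Handel [9] transfers the problem to that matrix. Rotation invariance and a concentration inequality of Huang and Tropp [10] then solve it.

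Section II introduces the filters and graphs. Section III proves the misalignment threshold, Section IV treats stability, and Section V discusses limitations. The proofs are in the appendices.

## II. Edge Varying Graph Filters on Random Graphs

Consider an undirected graph on $n$ nodes with adjacency matrix $A$ and degree matrix $D$. Let $\mathcal L$ be the space of real symmetric matrices that vanish on all pairs of distinct non-adjacent nodes. For a shift operator $S\in\mathcal L$, an edge varying graph filter (EdgeGF) is

$$\mathsf H(x,S)=\sum_{k=0}^K\Phi^{(k)}S^kx,\qquad \Phi^{(k)}\in\mathcal L .$$

The weight matrices are symmetric, as in the stability analysis of [1]. We write $\|\cdot\|$ for the operator or Euclidean norm and $[X,Y]=XY-YX$. Distances and orthogonality between matrices refer to the Frobenius norm $\|\cdot\|_F$.

### A. Eigenvector-Sharing and Shift-Invariant Filters

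For an orthogonal matrix $U=[u_1,\dots,u_n]$, let

$$\Omega_U=\{U\operatorname{diag}(\phi)U^\top:\phi\in\mathbb R^n\}\cap\mathcal L,\qquad p(U)=\dim\Omega_U .$$

An eigenvector-sharing filter (ES-EdgeGF) takes all its weight matrices from one space $\Omega_U$. Given $U$, it has $p(U)$ DoFs per matrix. Its frequency responses are $h_j(\lambda)=\sum_k\phi^{(k)}_j\lambda^k$. The filter is shift-invariant (SI-EdgeGF) if $U$ is an orthonormal eigenbasis $V=[v_1,\dots,v_n]$ of $S$.

**Definition 1 (Misalignment [1]).** The bases $U$ and $V$ are $\varepsilon$-misaligned if $|\langle u_i,v_j\rangle|\le\varepsilon$ for all $i\ne j$.

Our lower bounds hold for every choice and ordering of $V$.

### B. The Graph Model

**Assumption 1.** Fix an integer $r\ge1$ and $\alpha,\beta\in(0,1)$, with $\alpha=\beta$ if $r=1$ and $\alpha\ne\beta$ if $r\ge2$. The $n=rm$ nodes form $r$ communities of size $m$. Edges are independent, with probability $q_{ij}=\alpha\rho$ within a community and $q_{ij}=\beta\rho$ between communities. The parameter $\rho=\rho(n)$ satisfies

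$$\log^{50}n\le d:=\rho n\le n .$$

The shift $S$ is $A$ or $D^{-1/2}AD^{-1/2}$, up to a nonzero scalar factor and the addition of a multiple of $I$.

The case $r=1$ is $G(n,q)$ with $q=\alpha\rho$. The source localization experiment in [1] has $r=10$, $\alpha=0.8$, $\beta=0.2$ and $\rho=1$. The normalized Laplacian is also covered. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## III. The Misalignment Threshold

### A. Rigidity of Random Shift Operators

Let $\mathcal C$ be the space of symmetric matrices commuting with $S$. Both $\mathcal C$ and $\mathcal L$ contain $\mathcal T=\operatorname{span}\{I,S\}$.

**Definition 2 (Rigidity).** For $0<\kappa\le1$, the shift $S$ is $\kappa$-rigid if

$$\operatorname{dist}(\Psi,\mathcal L)\ge\kappa\operatorname{dist}(\Psi,\mathcal T)\qquad\text{for all }\Psi\in\mathcal C. \tag{1}$$

The square of the left side is the sum of $\Psi_{ij}^2$ over ordered non-edges. Condition (1) says that unit vectors of $\mathcal C\cap\mathcal T^\perp$ and $\mathcal L\cap\mathcal T^\perp$ have inner product at most $\sqrt{1-\kappa^2}$. It is therefore equivalent to

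$$\operatorname{dist}(\Phi,\mathcal C)\ge\kappa\operatorname{dist}(\Phi,\mathcal T)\qquad\text{for all }\Phi\in\mathcal L. \tag{2}$$

**Theorem 1 (Rigidity of random graphs).** *Under Assumption 1, there is $\kappa=\kappa(r,\alpha,\beta)>0$ such that $S$ is $\kappa$-rigid w.h.p. For $r=1$, the largest admissible $\kappa$ satisfies $\kappa^2=1-q+o(1)$ w.h.p.*

*Proof.* See Appendices B and C. ∎

Theorem 1 holds simultaneously for all spectral filters $\Psi=f(S)$. The response $f$ may depend on the graph and may oscillate between consecutive eigenvalues. On $G(n,q)$, once the components along $I$ and $S$ are removed, no such filter concentrates on the edges asymptotically better than a matrix with entries of equal magnitude.

**Corollary 1.** *Under Assumption 1, w.h.p. $\Omega_V=\operatorname{span}\{I,S\}$. Hence, on the unperturbed graph, every SI-EdgeGF of order $K$ is a graph convolution of order at most $K+1$.*

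*Proof.* We have $\mathcal T\subseteq\Omega_V\subseteq\mathcal C\cap\mathcal L$, and (1) gives $\mathcal C\cap\mathcal L=\mathcal T$. ∎

**Remark 1.** Some hypothesis on the graph is necessary. On a Cartesian product with $A=A_1\otimes I+I\otimes A_2$, each summand belongs to $\mathcal C\cap\mathcal L$.

### B. The Cost of an Additional Degree of Freedom

**Theorem 2 (Misalignment lower bound).** *Let $S$ be $\kappa$-rigid, with orthonormal eigenbasis $V$, and let $n\ge6$.*

*(a) If $\Phi\in\mathcal L$ has an orthonormal eigenbasis that is $\varepsilon$-misaligned with $V$, then*

$$\operatorname{dist}(\Phi,\mathcal T)\le\kappa^{-1}\sqrt{2n}\,\varepsilon\,\|\Phi\|_F .$$

*(b) If $U$ is $\varepsilon$-misaligned with $V$ and $p(U)\ge3$, then $\varepsilon\ge\kappa/\sqrt{2n}$.*

*(c) There is an orthogonal $U$ with $p(U)\ge3$ that is $6\sqrt{\log n/n}$-misaligned with $V$.*

*Proof.* See Appendix D. ∎

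Part (a) concerns one matrix at a time, so it also applies to general EdgeGFs whose matrices have different eigenbases. On the graphs of Assumption 1, a training penalty that achieves $\varepsilon=o(n^{-1/2})$ forces each weight matrix to equal $aI+bS$ up to a relative error $o(1)$. By part (b), the constant $2\sqrt n(1+n\varepsilon)C_L$ of [1] is at least $\sqrt2\,\kappa nC_L$ for every eigenbasis with three or more DoFs.

## IV. Stability on the Two Sides of the Threshold

We use the relative perturbations $\widetilde S=S+ES+SE$ of [1], [2], with $E$ symmetric and $\|E\|\le\epsilon$. Fix a compact interval $\mathcal J$ whose interior contains $0$ and the spectrum of $S$. A response $h$ is integral Lipschitz with constant $C_L$ if

$$\Big|\frac{\lambda+\mu}2\cdot\frac{h(\lambda)-h(\mu)}{\lambda-\mu}\Big|\le C_L\qquad\text{for distinct }\lambda,\mu\in\mathcal J. \tag{3}$$

As in [1], the remainders $O(\epsilon^2)$ below may depend on the filter and the graph.

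**Theorem 3 (Stability transition).** *(a) Let $S$ be $\kappa$-rigid. Consider an ES-EdgeGF with misalignment $\varepsilon<\kappa/\sqrt{2n}$ whose responses satisfy (3). For an absolute constant $C$ and every unit signal $x$,*

$$\|\mathsf H(x,\widetilde S)-\mathsf H(x,S)\|\le C\,C_L(\log n)\,\epsilon+O(\epsilon^2).$$

*(b) Let $S$ be the adjacency matrix of $G(n,q)$ with fixed $q\in(0,1)$. There is $\ell=(\log n)^{O(1)}$ such that the following holds w.h.p. The basis $U=I$, which has $p(U)=n$, is $\ell/\sqrt n$-misaligned with $V$. Some ES-EdgeGF of finite order with this basis has $|h_j|\le1$ on $\mathcal J$ and $C_L=2$, and satisfies*

$$\|\mathsf H(x,\widetilde S)-\mathsf H(x,S)\|\ge(\sqrt n/\ell)\,\epsilon-O(\epsilon^2)$$

*for $E=\epsilon I$ and some unit signal $x$.*

*Proof.* See Appendix E. ∎

The logarithm in (a) comes from the Aleksandrov–Peller estimate for a single function of a matrix [14]. Rigidity is what allows it to be applied to the whole filter without a loss in $n$. Table I summarizes the results.

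**Table I.** ES-EdgeGFs for the adjacency matrix of $G(n,q)$ with fixed $q$, w.h.p.

| Misalignment | DoFs per matrix | Constant in [1] | First-order constant proved here |
|---|---|---|---|
| $0$ | exactly $2$ | $2\sqrt n\,C_L$ | $O(C_L\log n)$ |
| below $\kappa/\sqrt{2n}$ | at most $2$ | up to order $nC_L$ | $O(C_L\log n)$ |
| $\ell/\sqrt n$ | $n$ is attained | order $n\ell C_L$ | at least $C_L\sqrt n/(2\ell)$ for some filter |

## V. Discussion

On the random graphs of Assumption 1, the shift-invariant class contains no operators beyond convolutions, and misalignment below order $n^{-1/2}$ adds no DoF to a fixed eigenbasis. In the setting of Table I, both the DoFs and the worst-case sensitivity become polynomial in $n$ within a polylogarithmic window around this scale. Misalignment therefore matters, as argued in [1], but its effect there is a threshold rather than the gradual growth suggested by the factor $1+n\varepsilon$.

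The results have limitations. Theorem 1 is asymptotic and gives no numerical guarantee for the 100-node graphs of [1]. The exponent $50$ has not been optimized. The combinatorial Laplacian and nonsymmetric weight matrices are not covered. A factor of order $\sqrt{\log n}$ separates parts (b) and (c) of Theorem 2, and we do not claim that $\log n$ is optimal in Theorem 3(a). Closing these gaps and treating random graphs of constant degree are natural next steps.

## Appendix A: Notation and Cited Results

In Appendices A–C, the constants $c,C>0$ depend only on $r,\alpha,\beta$. Every $o(1)$ is uniform over the matrices being quantified. Quadratic forms are identified with symmetric operators.

Put $W=(A-\mathbb EA)/\sqrt d$. Its off-diagonal entries satisfy $|W_{ij}|\le d^{-1/2}$ and have variance $\sigma_{ij}^2/n$, where $\sigma_{ij}^2=q_{ij}(1-q_{ij})/\rho\in[c,1]$. We extend $q_{ij}$ and $\sigma_{ij}$ to $i=j$ by their within-community values.

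Let $P$ be the orthogonal projection onto the span of the community indicators, and let $Q=I-P$. Write $\widehat M=QMQ$, and let $\mathcal X$ be the space of symmetric matrices with $X=\widehat X$. Since $M-\widehat M$ has rank at most $2r$,

$$\|M-\widehat M\|_F\le C\|M\|. \tag{4}$$

Let $I^s$ be the diagonal indicator matrix of community $s$. For symmetric $M$, let $M_{[st]}$ be its $(s,t)$ block. Let $M^{st}$ be obtained from $M$ by setting all blocks other than $(s,t)$ and $(t,s)$ to zero. For $b\in\mathbb R^{r'}$, where $r'=r+\binom{r+1}2$, define

$$B_Mb=\frac1{\sqrt n}\,Q\Big(\sum_sb_sI^s+\sum_{s\le t}b_{st}M^{st}\Big)Q .$$

For $X\in\mathcal X$, let $R_M(X)$ be its component orthogonal to the range of $B_M$. This component lies in $\mathcal X$. It is orthogonal to every $I^s$, every $M^{st}$, and every block-constant matrix.

Call $M$ *regular* if $\|M\|\le C$ and all $r'$ singular values of $B_M$ lie in $[c,C]$.

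We use standard scalar concentration inequalities and the following results.

**(F1) Universality [9, Thm. 2.6].** Let $Z=Z_0+\sum_eZ_e$ be self-adjoint of size $N$, with $Z_0$ deterministic and the $Z_e$ independent, centered and self-adjoint. Suppose that $\|Z_e\|\le\varrho$, that $\|\sum_e\mathbb EZ_e^2\|\le\sigma^2$, and that $\sum_e\mathbb E|\langle u,Z_ev\rangle|^2\le\sigma_*^2$ for unit $u,v$. Let $Z'$ be Gaussian with the same mean and covariance. With probability at least $1-Ne^{-t}$, the Hausdorff distance between the two spectra is at most

$$C\big(\sigma_*t^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t\big).$$

**(F2) Matrix concentration from a Poincaré inequality [10].** Suppose the uniform measure on a compact connected Riemannian manifold satisfies $\operatorname{Var}f\le a\,\mathbb E\|\nabla f\|^2$. For a smooth function $F$ with symmetric matrix values, put $\Gamma=\sum_i(\partial_iF)^2$ in an orthonormal frame. For integers $p\ge1$,

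$$\mathbb E\operatorname{tr}(F-\mathbb EF)^{2p}\le(Cap^2)^p\,\mathbb E\operatorname{tr}\Gamma^p .$$

On $SO(m-1)^r$ with the Frobenius metric, the Ricci curvature is $(m-3)/4$, so one may take $a=C/m$.

**(F3) Wegner estimate [11].** Let $Z$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$, and let $Z_0$ be deterministic and symmetric. The expected number of eigenvalues of $Z_0+Z$ in an interval $J$ is at most $CN|J|$.

**(F4) Norm of $W$ [12].** We have $\mathbb P(\|W\|>C+t)\le ne^{-cdt^2}$. In particular, $\mathbb E\|W\|^6\le C$.

**(F5) Matrix Hoeffding inequality [13].** For fixed symmetric $N\times N$ matrices $Z_e$ and independent centered variables $|\zeta_e|\le2$,

$$\mathbb P\Big(\Big\|\sum_e\zeta_eZ_e\Big\|>t\Big)\le2N\exp\Big(-ct^2\Big/\Big\|\sum_eZ_e^2\Big\|\Big).$$

The matrices $I^s$ and $W^{st}$ have disjoint supports. By concentration of the edge counts, their Frobenius norms are of order $\sqrt n$. Together with (F4) and (4), this shows that $W$ is regular w.h.p.

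## Appendix B: Equidistribution over Edges and Non-Edges

**Proposition 1.** *Under Assumption 1, the following holds w.h.p. For every $X\in\mathcal X$ with $\|X\|_F\le1$ and $\|[X,\widehat W]\|_F\le\log^{-7}n$, the matrix $R=R_W(X)$ satisfies*

$$\sum_iR_{ii}^2+\Big|\sum_{i\ne j}(A_{ij}-q_{ij})R_{ij}^2\Big|=o(1).$$

*Proof.* Set $\eta=\log^{-5}n$ and $\tau=\log^6n$.

**Step 1: Two labeled models.** Fix $\theta\in\{-1/5,1/5\}$. Given $A$, draw independent signs $\xi_{ij}=\xi_{ji}\in\{-1,1\}$ for $i<j$, with

$$\mathbb E[\xi_{ij}\mid A]=\theta(A_{ij}-q_{ij}).$$

Put $\xi_{ii}=1$. For a pair $e=\{i,j\}$, let $w_e=\sqrt nW_e/\sigma_e$ and $\mu_{e,l}=\mathbb E[\xi_ew_e^l]$. Then $\mu_{e,0}=0$ and $|\mu_{e,1}|,|\mu_{e,2}|\le1/5$. Define

$$g_e(x)=\mu_{e,1}\sqrt{\mathrm e}\,\sin x+\mu_{e,2}\big(1-\sqrt{\mathrm e}\,\cos x\big).$$

This function and its first two derivatives are bounded by one in absolute value. A standard normal variable $\gamma$ satisfies $\mathbb E\cos\gamma=\mathbb E[\gamma\sin\gamma]=\mathrm e^{-1/2}$ and $\mathbb E[\gamma^2\cos\gamma]=0$. Hence

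$$\mathbb E[g_e(\gamma)\gamma^l]=\mu_{e,l}\qquad(l=0,1,2). \tag{5}$$

In the second model, $G$ is symmetric with independent centered Gaussian entries of variance $(1+\delta_{ij})\sigma_{ij}^2/n$. Given $G$, draw independent signs with means

$$\bar\xi_e(G)=g_e(\sqrt nG_e/\sigma_e),$$

and put $\bar\xi_{ii}=\xi_{ii}=1$.

In both models the off-diagonal labels are independent uniform signs, so we can couple the models to have the same labels. Given $\xi$, the entries of each matrix remain independent. By (5), their standardized conditional moments of orders one and two are $\xi_e\mu_{e,1}$ and $1+\xi_e\mu_{e,2}$ in both models.

**Step 2: Comparison of the models.** For $z=(R,X,b)\in\mathcal X\oplus\mathcal X\oplus\mathbb R^{r'}$ and symmetric $M$, define

$$\Delta_Mz=\big(X-R-B_Mb,\ B_M^*R,\ [X,\widehat M]\big),$$

$$Y_Mz=\Big(\big(\sqrt{1-\xi_{ij}}\,R_{ij}\big)_{ij},\ X,\ b,\ \tau\Delta_Mz\Big).$$

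Then $\|Y_Mz\|^2=\|z\|^2-\sum_{ij}\xi_{ij}R_{ij}^2+\tau^2\|\Delta_Mz\|^2$. Put $s(M)=\min_{\|z\|=1}\|Y_Mz\|$. The bound $s(M)\ge1-o(1)$ is equivalent to

$$\sum_{i,j}\xi_{ij}R_{ij}^2\le o(1)\|z\|^2+\tau^2\|\Delta_Mz\|^2\qquad\text{for all }z. \tag{6}$$

We show that if (6) holds w.h.p. for $M=G$, then it holds w.h.p. for $M=W$.

Condition on $\xi$. The map $M\mapsto Y_M$ is affine, with $\|Y_M-Y_{M'}\|\le C\tau\|M-M'\|$. For $e=\{i,j\}$, let $E_e=e_ie_j^\top+e_je_i^\top$. Let $f_e\in\mathbb R^{r'}$ be the coordinate vector of the pair of communities containing $e$. The coefficient of $M_e$ in $\Delta_M$ is

$$L_ez=\big(-n^{-1/2}\langle f_e,b\rangle\widehat E_e,\ \ n^{-1/2}\langle E_e,R\rangle f_e,\ \ [X,\widehat E_e]\big).$$

We have $\sum_eE_e^2=(n-1)I$. For every matrix $Z$, we also have $\sum_e\langle E_e,Z\rangle^2\le2\|Z\|_F^2$ and $\langle Z,[X,\widehat E_e]\rangle=\langle Q[X,Z]Q,E_e\rangle$. Applying these facts to the three components gives

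$$\|L_e\|\le C,\qquad\Big\|\sum_eL_e^*L_e\Big\|+\Big\|\sum_eL_eL_e^*\Big\|\le Cn,\qquad\sum_e\langle y,L_ez\rangle^2\le C\|y\|^2\|z\|^2 .$$

The conditional variances of the $W_e$ are at most $2/n$. Thus (F1) applies to

$$Z(W)=\begin{pmatrix}I&Y_W^*\\Y_W&-I\end{pmatrix}$$

with $N\le Cn^2$, $\sigma\le C\tau$, $\sigma_*\le C\tau/\sqrt n$ and $\varrho\le C\tau/\sqrt d$. For $t=4\log n$, its error is $o(1)$ because $d\ge\log^{50}n$.

The entries of $G$ need truncation. Given $\xi$, each standardized off-diagonal entry has variance at least $1/2$, and density at most twice the standard normal density. Truncate it at $\pm\log n$, and restore its conditional mean and variance by an affine map. The coefficients of this map differ from those of the identity by $O(n^{-10})$. Also delete the diagonal.

The resulting matrix $G^\circ$ satisfies $\|G-G^\circ\|\le C\sqrt{\log n/n}$ w.h.p. Now (F1) applies to $Z(G^\circ)$, with $\varrho\le C\tau\log n/\sqrt n$ and with the same Gaussian comparison matrix as for $Z(W)$. Hence the spectra of $Z(W)$ and $Z(G)$ are w.h.p. within Hausdorff distance $o(1)$.

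By the singular value decomposition, $Z(M)$ has no eigenvalue in $(-1,1)$, and its least positive eigenvalue is $\sqrt{1+s(M)^2}$. Therefore $s(G)\ge1-o(1)$ implies $s(W)\ge1-o(1)$. Steps 3–6 prove (6) for $G$.

**Step 3: Almost commuting matrices have small rows.** Let $(\lambda_a,v_a)$ be the eigenpairs of $\widehat G$ on the range of $Q$. Define

$$\nu(G)=\eta+\max_i\sup_{x\in\mathbb R}\sum_{a:\,|\lambda_a-x|\le\eta}v_a(i)^2\le2 .$$

The sum is at most $2\eta\,\varphi_i(x)$, where $\varphi_i(x)=\operatorname{Im}e_i^\top Q(\widehat G-x-\mathrm i\eta)^{-1}Qe_i$.

On the range of $Q$, the matrix $\widehat G$ is distributed as a GOE matrix times a factor in $[c,C]$, plus an independent matrix. Since $\mathbb E\varphi_i(x)$ does not depend on $i$, (F3) gives $\mathbb E\varphi_i(x)\le C$. Moreover, $\varphi_i(x)$ is $C\eta^{-2}n^{-1/2}$-Lipschitz in the standardized entries of $G$, and $\mathbb P(\|G\|>C)\le e^{-cn}$. Gaussian concentration and a union bound over $i$ and an $\eta$-grid of $[-C,C]$ yield, for large $n$,

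$$\mathbb P(\nu(G)>C\eta)\le e^{-\sqrt n}. \tag{7}$$

Let $\mathbb O\cong SO(m-1)^r$ be the group of block-diagonal matrices whose blocks are rotations fixing the community indicators. Conjugation by $\mathbb O$ preserves the law of $G$. It also preserves the event $\mathcal I$ on which, for all $s,t$,

$$\|G\|\le C,\qquad\Big|\frac{n\|\widehat G_{[st]}\|_F^2}{m^2\sigma_{st}^2}-1\Big|\le n^{-1/2},\qquad|\operatorname{tr}\widehat G_{[ss]}|\le\log n .$$

Here $\sigma_{st}$ is the common value of $\sigma_{ij}$ on the block. This event holds w.h.p., and $G$ is regular on it. We work on $\mathcal I$ through Step 6.

Let $\mathcal B_G\subseteq\mathcal X$ be spanned by the matrices $v_av_{a'}^\top+v_{a'}v_a^\top$ with $|\lambda_a-\lambda_{a'}|\le\eta$. For $X\in\mathcal B_G$, Cauchy–Schwarz gives

$$\|Xe_i\|^2=\sum_a\Big(\sum_{a':\,|\lambda_a-\lambda_{a'}|\le\eta}(v_a^\top Xv_{a'})\,v_{a'}(i)\Big)^2\le\nu(G)\|X\|_F^2 .$$

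Regularity gives $\|X-R_G(X)\|\le Cn^{-1/2}\|X\|_F$ in operator norm. Therefore

$$\|R_G(X)e_i\|^2\le C\nu(G)\|X\|_F^2\qquad(X\in\mathcal B_G). \tag{8}$$

**Step 4: Concentration under rotations.** Fix $G$. For $O\in SO(n)$, define a quadratic form on the fixed space $\mathcal B_G$ by

$$F(O)[X]=\sum_{i,j}\bar\xi_{ij}(OGO^\top)\,\big(OR_G(X)O^\top\big)_{ij}^2 .$$

Let $O$ be Haar distributed on $\mathbb O$, independently of $G$. Write $G'=OGO^\top$ and $R'=OR_G(X)O^\top$. Conjugation by $O$ maps $\mathcal B_G$ isometrically onto $\mathcal B_{G'}$, and $R'=R_{G'}(OXO^\top)$. Consequently, $\mathbf 1_{\mathcal I}\|F(O)\|$ and $\mathbf 1_{\mathcal I}\|F(I)\|$ have the same law.

Let $\partial_{kl}$ denote differentiation along left multiplication by rotations in the coordinate plane $(k,l)$. Such a rotation changes only rows and columns $k,l$ of $G'$ and $R'$. Put

$$N_{kl}[X]=\|R'e_k\|^2+\|R'e_l\|^2,\qquad\omega=1+\sqrt n\max_{i,j}|G'_{ij}| .$$

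We have $\|\partial_{kl}R'\|_F^2\le4N_{kl}[X]$ and $|\partial_{kl}\bar\xi_{ij}(G')|\le C\omega$. The product rule gives $|\partial_{kl}F[X]|\le C\omega N_{kl}[X]$. Thus $\partial_{kl}F=N_{kl}^{1/2}\Theta N_{kl}^{1/2}$ for some $\Theta$ with $\|\Theta\|\le C\omega$.

By (8), $\|N_{kl}\|\le C\nu(G')$. Also $\sum_{k<l}N_{kl}\preceq(n-1)I$. Hence

$$\sum_{k<l}(\partial_{kl}F)^2\preceq C\omega^2\nu(G')\sum_{k<l}N_{kl}\preceq Cn\,\omega^2\nu(G')\,I .$$

The sum of squared derivatives does not depend on the orthonormal frame, and a frame of $\mathbb O$ extends to one of $SO(n)$. The same bound therefore holds for the matrix $\Gamma$ of (F2) on $\mathbb O$.

Take $p=\lceil\log n\rceil$. Since $G'$ has the law of $G$, Gaussian tails and (7) give $\|\omega^2\|_{L^{2p}}\le C\log n$ and $\|\nu(G')\|_{L^{2p}}\le C\eta$. Apply (F2) for fixed $G$, average over $G$, and use $\dim\mathcal B_G\le n^2$. This gives

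$$\Big(\mathbb E\,\mathbf 1_{\mathcal I}\|F(O)-\mathbb E_OF(O)\|^{2p}\Big)^{1/(2p)}\le Cp\sqrt{\eta\log n}\le\frac C{\log n}. \tag{9}$$

**Step 5: The mean under rotations.** We claim that

$$\|\mathbb E_OF(O)\|\le Cn^{-1/2}. \tag{10}$$

Fix a unit $X\in\mathcal B_G$ and put $R=R_G(X)$. Take distinct nodes $i,j$ in communities $s,t$, and set

$$M_1=\frac{\sqrt n}{m\sigma_{st}}\,\widehat G_{[st]},\qquad M_2=R_{[st]} .$$

These matrices satisfy

$$\|M_1\|_F^2=1+O(n^{-1/2}),\qquad\|M_1\|\le Cn^{-1/2},\qquad\|M_2\|_F\le1,\qquad\langle M_1,M_2\rangle=0 .$$

If $s=t$, then also $|\operatorname{tr}M_1|\le1$ and $\operatorname{tr}M_2=0$.

Within their communities, the vectors $O^\top e_i$ and $O^\top e_j$ equal $\mathbf 1/m+\sqrt{1-1/m}\,u$ and $\mathbf 1/m+\sqrt{1-1/m}\,v$. Here $u,v$ are uniform unit vectors in $\mathbf 1^\perp\subset\mathbb R^m$. We generate them from independent standard Gaussian vectors $x,y$ in $\mathbf 1^\perp$. Take $u=x/\|x\|$. If $s\ne t$, take $v=y/\|y\|$. If $s=t$, take

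$$v=-\frac u{m-1}+\sqrt{1-(m-1)^{-2}}\,\frac{y'}{\|y'\|},\qquad y'=y-\langle y,u\rangle u .$$

In every fixed $L^k$ norm, the ratios of $\sqrt m$ to $\|x\|,\|y\|,\|y'\|$ are $1+O(n^{-1/2})$. In the same norms, $\langle y,u\rangle$ and $x^\top M_ly$ are $O(1)$ for $l=1,2$, as is $x^\top M_lx$ when $s=t$. Since $\|G\|\le C$, the terms involving $\mathbf 1/m$ contribute $O(n^{-1/2})$ to $\sqrt nG'_{ij}$. They contribute nothing to $R'_{ij}$. Thus, in $L^4$,

$$\sqrt n\,G'_{ij}/\sigma_{st}=x^\top M_1y+O(n^{-1/2}),\qquad mR'_{ij}=x^\top M_2y+O(n^{-1/2}).$$

Since $g=g_{ij}$ is bounded and Lipschitz,

$$m^2\,\mathbb E_O\big[\bar\xi_{ij}(G')(R'_{ij})^2\big]=\mathbb E\big[g(x^\top M_1y)(x^\top M_2y)^2\big]+O(n^{-1/2}).$$

Condition on $x$ and integrate by parts twice in $y$. The conditional expectation on the right equals

$$\|M_2^\top x\|^2\,\mathbb E_y\,g(x^\top M_1y)+(x^\top M_1M_2^\top x)^2\,\mathbb E_y\,g''(x^\top M_1y). \tag{11}$$

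For the first term, (5) gives $|\mathbb E_y\,g(x^\top M_1y)|\le\big|\|M_1^\top x\|^2-1\big|$. This is $O(n^{-1/2})$ in $L^2$, because $\|M_1^\top x\|^2$ has mean $\|M_1\|_F^2$ and variance $2\|M_1M_1^\top\|_F^2\le C/n$. For the second term,

$$\mathbb E(x^\top M_1M_2^\top x)^2\le\langle M_1,M_2\rangle^2+2\|M_1M_2^\top\|_F^2\le C/n .$$

So (11) has expectation $O(n^{-1/2})$, and the off-diagonal terms of $\mathbb E_OF(O)[X]$ sum to $O(n^{-1/2})$.

Finally, $\operatorname{tr}R_{[ss]}=0$ gives $\mathbb E_O(R'_{ii})^2\le2/(m^2-1)$. The diagonal terms therefore sum to $O(1/n)$. This proves (10).

**Step 6: Proof of (6) for $G$.** By (9), (10) and the equality in law in Step 4, $\|F(I)\|=o(1)$ w.h.p.

The forms $N_e[X]=2R_G(X)_e^2$ on $\mathcal B_G$ satisfy $\|N_e\|\le C\nu(G)$ and $\sum_eN_e\preceq I$. Thus $\sum_eN_e^2\preceq C\nu(G)I$. Applying (F5) conditionally on $G$, and then (7), gives $\|\sum_e(\xi_e-\bar\xi_e)N_e\|\le C\sqrt{\eta\log n}$ w.h.p. Hence

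$$\sum_{i,j}\xi_{ij}R_G(X)_{ij}^2\le o(1)\|X\|_F^2\qquad(X\in\mathcal B_G). \tag{12}$$

Now let $z=(R,X,b)$ be arbitrary, and let $X_0$ be the projection of $X$ onto $\mathcal B_G$. Then $\|X-X_0\|_F\le\eta^{-1}\|[X,\widehat G]\|_F$. Regularity gives

$$\|R-R_G(X)\|_F\le\|X-R-B_Gb\|_F+C\|B_G^*R\| .$$

It follows that $\|R-R_G(X_0)\|_F\le C\eta^{-1}\|\Delta_Gz\|$. By (12),

$$\sum_{i,j}\xi_{ij}R_{ij}^2\le o(1)\|z\|^2+\frac C\eta\|z\|\,\|\Delta_Gz\|\le\Big(o(1)+\frac C{\tau^2\eta^2}\Big)\|z\|^2+\tau^2\|\Delta_Gz\|^2 .$$

Since $\tau\eta=\log n$, this is (6).

**Step 7: Removing the labels.** By Step 2, (6) holds for $W$ w.h.p. over $(A,\xi)$. By Markov's inequality, w.h.p. over $A$ its conditional probability of failure is $o(1)$. Fix such an $A$ for which $W$ is regular.

For $X$ as in the proposition, write $X=R+B_Wb$ with $R=R_W(X)$. The triple $z=(R,X,b)$ has $\|z\|\le C$ and $\tau\|\Delta_Wz\|\le1/\log n$. The left side of (6) never exceeds one. Averaging over the labels therefore gives

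$$\sum_iR_{ii}^2+\theta\sum_{i\ne j}(A_{ij}-q_{ij})R_{ij}^2\le o(1),$$

uniformly in $X$. Using both signs of $\theta$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

All estimates below hold w.h.p., simultaneously for all $\Psi\in\mathcal C$ with $\|\Psi\|_F=1$.

**Separating the community eigenvalues.** Let $M_0=(q_{ij})/\sqrt d$. Then $M_0=PM_0P$, and its eigenvalues on the range of $P$ have absolute values in $[c\sqrt d,C\sqrt d]$. For $r\ge2$ this uses $\alpha\ne\beta$.

For the adjacency matrix, put $\Theta=I$. For the normalized adjacency matrix, put $\Theta=\bar d^{1/2}D^{-1/2}$, where $\bar d$ is the common expected degree. Chernoff's inequality gives $\|\Theta-I\|\le C\sqrt{\log n/d}$. In both cases, $\Psi$ commutes with

$$S'=\frac{\Theta A\Theta+\alpha\rho I}{\sqrt d}=\Theta(M_0+W)\Theta+\frac{\alpha\rho}{\sqrt d}(I-\Theta^2).$$

Since $Q\Theta M_0\Theta Q=Q(\Theta-I)M_0(\Theta-I)Q$, we have

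$$\|S'-M_0\|\le C\sqrt{\log n},\qquad\|QS'Q-\widehat W\|\le C\log n/\sqrt d .$$

The $(P,Q)$ block of $[\Psi,M_0]=-[\Psi,S'-M_0]$ gives $\|P\Psi Q\|_F\le C\sqrt{\log n/d}$. Put $X=Q\Psi Q$. The $(Q,Q)$ block of $[\Psi,S']=0$ reads

$$[X,QS'Q]=QS'P\Psi Q-Q\Psi PS'Q .$$

Hence $\|[X,\widehat W]\|_F\le C\log n/\sqrt d$, and Proposition 1 applies to $X$.

**The mass on non-edges.** Write $X=R+B_Wb$ with $R=R_W(X)$ and $\|b\|\le C$. Define

$$\Phi_0=\frac1{\sqrt n}\sum_sb_sI^s+\frac1{\sqrt{nd}}\sum_{s\le t}b_{st}A^{st}\in\mathcal L,\qquad N=P\Psi P-\frac1{\sqrt n}\sum_{s\le t}b_{st}M_0^{st}.$$

The matrix $N$ is block-constant, with $\|N\|_F\le C$. By (4) and the identity $A/\sqrt d=M_0+W-\alpha\rho I/\sqrt d$,

$$\|\Psi-(\Phi_0+R+N)\|_F=o(1). \tag{13}$$

Therefore $\operatorname{dist}(\Psi,\mathcal L)^2=\sum_{i\ne j}(1-A_{ij})(R_{ij}+N_{ij})^2+o(1)$.

The cross term in this sum is exactly zero. Indeed, the matrix with zero diagonal and off-diagonal entries $(1-A_{ij})N_{ij}$ is a linear combination of block-constant matrices, the $I^s$ and the $W^{st}$. All of these are orthogonal to $R$. Apply Proposition 1 to $R$, and concentration of the edge counts to $N$, to obtain

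$$\operatorname{dist}(\Psi,\mathcal L)^2=\sum_{i,j}(1-q_{ij})(R_{ij}^2+N_{ij}^2)+o(1). \tag{14}$$

Note also that $\|R+N\|_F^2=\|R\|_F^2+\|N\|_F^2$.

It suffices to prove (1) for unit $\Psi\perp\mathcal T$. We have $\|\Theta A\Theta-A\|_F=o(\|A\|_F)$ and $I\perp A$. So every element of $\operatorname{span}\{I,A\}$ of bounded norm is within $o(1)$ of $\mathcal T$.

**One community.** If $r=1$, then $\Phi_0\in\operatorname{span}\{I,A\}$. Thus (13) gives $\|R+N\|_F\ge1-o(1)$, and (14) gives $\operatorname{dist}(\Psi,\mathcal L)^2\ge1-q-o(1)$.

For sharpness, use $\dim\mathcal C\ge n$ to choose a unit $\Psi\in\mathcal C$ orthogonal to $\mathcal T$, to $P$, and to the range of $B_W$. Then $b=0$, $N=0$ and $\|R\|_F=1-o(1)$. The right side of (14) is $1-q+o(1)$.

**Several communities.** It remains to control the differences between the coefficients in $b$. Let $\Lambda=\sum_sb_sI^s+\sum_{s\le t}b_{st}W^{st}$, and put $b_{ts}=b_{st}$. From $[B_Wb,\widehat W]=[X,\widehat W]-[R,\widehat W]$ and (4),

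$$n^{-1/2}\|[\Lambda,W]\|_F\le C\|R\|_F+o(1). \tag{15}$$

For distinct $i,j$ in communities $s,t$,

$$[\Lambda,W]_{ij}=(b_s-b_t)W_{ij}+\sum_{u=1}^r(b_{su}-b_{ut})\sum_{k\text{ in community }u}W_{ik}W_{kj}.$$

For deterministic $b$, the summands are orthogonal in $L^2$. Hence

$$\mathbb E\,n^{-1}\|[\Lambda,W]\|_F^2\ge c\sum_{s,t}(b_s-b_t)^2+c\sum_{s,t,u}(b_{su}-b_{ut})^2. \tag{16}$$

The quadratic form $b\mapsto n^{-1}\|[\Lambda,W]\|_F^2$ has a bounded number of coefficients. Each is $n^{-1}$ times the trace of a fixed polynomial in the $I^s$ and $W$, of degree at most four in $W$. Resampling $W_e$ as $W_e'$ changes it by at most

$$Cn^{-1}(1+\|W^{(e)}\|)^3|W_e-W_e'|,$$

where $W^{(e)}$ is $W$ with the pair $e$ set to zero. This matrix is independent of $W_e,W_e'$ and has norm at most $\|W\|+1$. By (F4) and the Efron–Stein inequality, each coefficient has variance $O(1/n)$. Thus (16) holds w.h.p. without the expectation, for all $b$, up to an error $o(\|b\|^2)$.

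The right side of (16) vanishes only when all $b_s$ are equal and all $b_{st}$ are equal. Combining this with (15) gives $\operatorname{dist}(\Phi_0,\operatorname{span}\{I,A\})\le C\|R\|_F+o(1)$. Now (13) and (14) yield

$$1=\operatorname{dist}(\Psi,\mathcal T)\le C\|R+N\|_F+o(1)\le C\operatorname{dist}(\Psi,\mathcal L)+o(1),$$

because $1-q_{ij}\ge1-\max\{\alpha,\beta\}>0$. ∎

## Appendix D: Proof of Theorem 2

**(a)** Write $\Phi=U\operatorname{diag}(\phi)U^\top$ and put $\Psi=V\operatorname{diag}(\phi)V^\top\in\mathcal C$. Computing the entries of $U^\top(\Phi-\Psi)V$, as in the proof of the Hoffman–Wielandt inequality, gives

$$\|\Phi-\Psi\|_F^2=\sum_{i,j}\langle u_i,v_j\rangle^2(\phi_i-\phi_j)^2\le\varepsilon^2\sum_{i,j}(\phi_i-\phi_j)^2\le2n\varepsilon^2\|\Phi\|_F^2 .$$

The claim follows from (2).

**(b)** If $\dim\Omega_U\ge3$, then $\Omega_U$ contains a nonzero matrix orthogonal to $\mathcal T$. Apply (a) to it.

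**(c)** Split the nodes into three sets, each of size at least $n/6$. Let $U$ be block-diagonal with Haar orthogonal blocks on these sets. The three diagonal indicator matrices belong to $\Omega_U$, so $p(U)\ge3$. Concentration on the sphere gives $\mathbb P(|\langle u_i,v_j\rangle|>t)\le2e^{-nt^2/12}$. For $t=6\sqrt{\log n/n}$, the union bound over all pairs is $2/n<1$. ∎

## Appendix E: Proof of Theorem 3

An ES-EdgeGF can be written as $\mathsf H(x,S)=\sum_ju_ju_j^\top h_j(S)x$. For a symmetric $E$ with $\|E\|\le1$ and a polynomial $h$, let $\dot h$ be the derivative of $h(S+t(ES+SE))$ at $t=0$. The first-order change in the output is $\sum_ju_j\langle u_j,\dot h_jx\rangle$.

**(a)** Aleksandrov and Peller [14, (1.2)] prove that if $S_1,S_2$ are self-adjoint and the spectrum of $S_1$ has at most $n$ points, then

$$\|f(S_1)-f(S_2)\|\le C(1+\log n)\operatorname{Lip}(f)\,\|S_1-S_2\|. \tag{17}$$

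Let $h$ satisfy (3). Subtracting a constant does not change $\dot h$, so assume $h(0)=0$. Then (3) gives $|h|\le2C_L$ and $|\lambda h'(\lambda)|\le C_L$ on $\mathcal J$. Thus $f(\lambda)=\lambda h(\lambda)$ is $3C_L$-Lipschitz there.

Divided differences satisfy $(\lambda+\mu)h[\lambda,\mu]=2f[\lambda,\mu]-h(\lambda)-h(\mu)$. In the eigenbasis of $S$, this identity says that

$$\dot h=2\,\frac{\mathrm d}{\mathrm dt}f(S+tE)\Big|_{t=0}-h(S)E-Eh(S).$$

By (17), $\|\dot h\|\le CC_L\log n$.

By Theorem 2(b), the matrix $(\phi_j^{(k)})_{j,k}$ has rank at most two. The vectors $\dot h_jx$ therefore lie in a subspace of dimension at most two. If $\Pi$ is the orthogonal projection onto it, then

$$\sum_j\langle u_j,\dot h_jx\rangle^2\le\max_j\|\dot h_j\|^2\sum_j\|\Pi u_j\|^2\le2\max_j\|\dot h_j\|^2 .$$

This proves (a).

**(b)** With high probability, $A$ has simple spectrum [15], and its unit eigenvectors satisfy $\|v_a\|_\infty\le\ell/\sqrt n$ with $\ell=(\log n)^{O(1)}$ [16]. This proves the misalignment claim and gives $\|v_a\|_1\ge\sqrt n/\ell$.

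Choose $n-1$ nonzero eigenvalues $\lambda_a$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi'(0)=\|\chi'\|_\infty=1$. For small $\delta>0$, put

$$h_j(\lambda)=\sum_a\frac{\delta\operatorname{sign}v_a(j)}{\lambda_a}\,\chi\Big(\frac{\lambda-\lambda_a}\delta\Big).$$

Then $\lambda_ah_j'(\lambda_a)=\operatorname{sign}v_a(j)$. As $\delta\to0$ with the graph fixed, $\|h_j\|_\infty=O(\delta)$. In (3), pairs at distance at least $\sqrt\delta$ contribute $O(\sqrt\delta)$. Closer pairs either contribute zero or lie near a single $\lambda_a$, where they contribute at most $1+O(\sqrt\delta)$.

Take $E=I$ and $x=(n-1)^{-1/2}\sum_av_a$. Then $\dot h_j=2Sh_j'(S)$, so coordinate $j$ of the first-order change is $2(n-1)^{-1/2}\sum_a|v_a(j)|$. Its inner product with $\mathbf 1/\sqrt n$ is at least $2\sqrt{n-1}/\ell$.

Finally, approximate each $h_j$ by a polynomial in $C^1(\mathcal J)$. For small $\delta$ and a sufficiently close approximation, $|h_j|\le1$, condition (3) holds with $C_L=2$, and the first-order change has norm at least $\sqrt n/\ell$. ∎
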